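\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}

\newcommand{\alg}{\mathcal{A}}
\newcommand{\algsingle}{\mathcal{A}_{\text{single}}}
\newcommand{\algdec}{\mathcal{A}_{\text{dec}}}
\newcommand{\algarb}{\mathcal{A}_{\text{arb}}}
\newcommand{\algrand}{\mathcal{A}_{\text{rand}}}

\begin{document}
\title{A Short Proof of the Tight Lower Bound for Multiplicative Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gravin, Peres and Sivan proved that the Multiplicative Weights Algorithm (MWA), with the best constant or decreasing learning rate, has asymptotic regret $\sqrt{(T\ln k)/2}$ for every even number $k$ of experts, and at least $\sqrt{1-1/k^2}$ times as much for odd $k$. We derive their theorem from one identity about odds and the inequalities $1+x\le e^x$ and $4xy\le(x+y)^2$. The learning rate cancels without being estimated, and even and odd $k$ are treated together. The same argument removes the factor $\sqrt{1-1/k^2}$ for constant rates. It also raises their factor for arbitrary and random rates from $0.68$ to $1/\sqrt2$.
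\end{abstract}

\section{Introduction}

In this paper we give a short proof of the sharp regret lower bound for multiplicative weights in prediction with expert advice. The game has $k\ge2$ experts and lasts $T$ steps. At step $t$ a \emph{player} chooses a distribution $(p_{it})_{i\le k}$ over the experts, while an \emph{adversary} assigns gains $g_{it}\in[0,1]$, which are then revealed. Writing $G_{it}=\sum_{s\le t}g_{is}$, the player's \emph{regret} is
\[
\max_i G_{iT}-\sum_{t=1}^T\sum_{i=1}^k p_{it}\,g_{it},
\]
averaged over any randomness in the play.

\paragraph{Main contribution.} We reprove the main theorem of Gravin, Peres and Sivan~\cite[Theorem~1]{GPS17}. That theorem names a particular adversary, which we keep. We replace their asymptotic analysis by a single inequality for the regret, valid at every finite horizon, in which the learning rate does not appear.

\paragraph{Families of algorithms.} Given learning rates $\eta(t)\ge0$, MWA takes $p_{it}$ proportional to $e^{\eta(t)G_{i,t-1}}$. As in~\cite{GPS17}, we consider four families $\algsingle\subseteq\algdec\subseteq\algarb\subseteq\algrand$. Their rates are, respectively, constant, nonincreasing, arbitrary functions of $t$, and drawn afresh at each step from prescribed distributions $F_t$. All may be tuned to $T$ and $k$.

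\paragraph{Minimax regret and notation.} Let $R_{T,k}(A,D)$ be the regret of algorithm $A$ against adversary $D$. For a family $\alg$, put
\[
R_{T,k}(\alg,D)=\inf_{A\in\alg}R_{T,k}(A,D),
\qquad
R_{T,k}(\alg)=\inf_{A\in\alg}\sup_D R_{T,k}(A,D).
\]
The number $k$ is fixed in all asymptotic statements. Throughout,
\[
a=\frac{\lfloor k/2\rfloor}{k}\le\frac12,
\qquad
v=4a(1-a)=\begin{cases}1&\text{for even }k,\\ 1-1/k^2&\text{for odd }k.\end{cases}
\]

\paragraph{What is known.} The constant rate $\sqrt{(8\ln k)/T}$ guarantees regret at most $\sqrt{(T\ln k)/2}$ on every sequence of gains~\cite[Theorem~2.2]{CL06}; Appendix~\ref{app:upper} recalls the proof. No algorithm has a better constant when both $T$ and $k$ grow~\cite{CFHHSW97}. The discovery of~\cite{GPS17} is that MWA pays this constant even with two experts.

\subsection{Main Results}

The following hold up to a factor $1+o(1)$ as $T\to\infty$.
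\begin{enumerate}
\item $R_{T,k}(\algsingle)\ge R_{T,k}(\algdec)\ge\sqrt{(vT\ln k)/2}$, with equality for even $k$ (Theorem~\ref{thm:main}).
\item $R_{T,k}(\algsingle)=\sqrt{(T\ln k)/2}$ for odd $k$ as well (Theorem~\ref{thm:odd}).
\item $R_{T,k}(\algarb)\ge R_{T,k}(\algrand)\ge\frac1{\sqrt2}\sqrt{(vT\ln k)/2}$ (Theorem~\ref{thm:rand}).
\end{enumerate}
The first is the main theorem of~\cite{GPS17}. The other two are by-products and play no part in its proof. We do not revisit the separate results of~\cite{GPS17} on the geometric horizon.

\subsection{Adversarial primitives}

Both primitives come from~\cite{GPS17}. To \emph{advance} a set of experts is to give gain $1$ to its members and $0$ to the others. Fix a \emph{team} of $\lfloor k/2\rfloor$ experts. A \emph{loop} takes two steps: it advances the team and then its complement. A \emph{straight-line} step advances expert $1$ alone. Let $D(n,\ell)$ play $n$ loops followed by $\ell$ straight-line steps. With the rounding made explicit, the adversary of~\cite{GPS17} is
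\begin{equation}\label{eq:lsdet}
D_{lsdet}=D(n,\ell),\qquad n=\big\lfloor (T-T^{3/4})/2\big\rfloor,\qquad \ell=T-2n.
\end{equation}

\subsection{Motivation and discussion}

The proof in~\cite{GPS17} first reduces to a constant rate and writes $e^\eta=1+\alpha/\sqrt T$. Two arguments, each using the upper bound, show that $\alpha=O(1)$ and $\alpha=\Omega(1)$. In this range the regret of the loops is expanded to first order, and that of the straight line is approximated by an integral, which is evaluated and stripped of its tail. The sum is then minimized over $\alpha$, and the calculation is repeated for odd $k$.

The range of $\alpha$ matters there because the approximation errors depend on it. We instead express the error in each phase through \emph{the regret of that phase}. This gives two inequalities that hold at every rate, and whose errors are small whenever the regret is small. The two bounds on $\alpha$, the expansion, the integral and the separate odd case are then unnecessary. We retain the comparison with the rate at the end of the loops, and one use of the AM--GM inequality.

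\paragraph{Related Work.}
\textit{Classic works:} MWA goes back to Littlestone and Warmuth~\cite{LW94} and Vovk~\cite{Vovk90}. Even-Dar, Kearns, Mansour and Wortman~\cite{EKMW08} showed, for a class of algorithms containing constant-rate MWA, that the regrets to the best expert and to the average expert have product $\Omega(T)$. Our use of the product of two regrets follows theirs. So does the device, used in Theorem~\ref{thm:odd}, of looping at a point of the straight line where the probabilities move quickly.

\textit{Recent works:} The closest work is~\cite{GPS17}, and we know of no other proof of the sharp constant for fixed $k$. Mourtada and Ga\"iffas~\cite{MG19} bound the regret of the straight line alone, up to a constant factor. Anagnostou and Lambrou~\cite{AL18} study worst-case sequences for MWA when each step has a loss budget. Our bound on the leader's probability is a variant of a standard consequence of the potential argument, namely of the nonnegativity of the mixability gap (see~\cite{REGK14}).

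\section{Finite horizon}

The \emph{odds} of a probability $p\in(0,1)$ are $p/(1-p)$. When $p$ changes to $p'$, the relative increase in the odds is
\begin{equation}\label{eq:odds}
\frac{p'/(1-p')}{p/(1-p)}-1=\frac{p'-p}{p\,(1-p')}.
\end{equation}
We apply this identity once to each primitive.

\begin{claim}\label{clm:main}
Let $n,\ell\ge1$, and let $R$ be the regret of any algorithm in $\algdec$ against $D(n,\ell)$. If $2R<vn$, then
\begin{equation}\label{eq:main}
k\Big(1-\frac R\ell\Big)\le\exp\Big(\frac{R^2}{vn-2R}\Big).
\end{equation}
\end{claim}

\begin{proof}
Expert $1$ is best in hindsight, so $R=L+S$, where $L$ and $S$ are the regrets to expert $1$ during the loops and during the straight line. Put $u=e^{\eta(2n)}-1\ge0$.

\emph{Loops.} Each loop starts with all experts tied, so the team has probability $a$. At its second step $t\le 2n$, the team's odds have been multiplied by $e^{\eta(t)}\ge1+u$, and its probability is $a+r$ for some $r\ge0$. Every expert gains $1$ in the loop and the player gains $a+(1-a-r)$, so the loop costs $r$. By~\eqref{eq:odds} and $a\le1/2$,
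\[
4r\ge4ua(1-a-r)\ge u(v-2r).
\]
Summing over the loops gives
\begin{equation}\label{eq:loop}
4L\ge u\,(vn-2L).
\end{equation}

\emph{Straight line.} For $0\le d<\ell$, let $p_d$ be the probability of expert $1$ when its lead is $d$. Then $p_0=1/k$ and $S=\sum_{d<\ell}(1-p_d)$. The odds of $p_d$ are $e^{d\,\eta(2n+d+1)}/(k-1)$. Since $\eta$ is nonincreasing, each step multiplies them by at most $1+u$. By~\eqref{eq:odds},
\[
p_d\le p_{d-1}\big(1+u(1-p_d)\big)\le p_{d-1}\,e^{u(1-p_d)}.
\]
Hence every $p_d$ is at most $e^{uS}/k$, and so is their average $1-S/\ell$:
\begin{equation}\label{eq:straight}
k\,(1-S/\ell)\le e^{uS}.
\end{equation}

Finally, $0\le L,S\le R$, so~\eqref{eq:loop} gives
\[
uS\le\frac{4LS}{vn-2L}\le\frac{R^2}{vn-2R}.
\]
Substituting this in~\eqref{eq:straight} proves~\eqref{eq:main}.
\end{proof}

\begin{theorem}[Gravin, Peres and Sivan]\label{thm:main}
For $\alg=\algsingle,\algdec$ and every $k\ge2$,
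\[
(1-o(1))\sqrt{\frac{vT\ln k}{2}}\le R_{T,k}(\alg,D_{lsdet})\le R_{T,k}(\alg)\le\sqrt{\frac{T\ln k}{2}}.
\]
Thus for even $k$ both regrets are asymptotic to $\sqrt{(T\ln k)/2}$, and for odd $k$ both are asymptotically within a factor $\sqrt{1-1/k^2}$ of it.
\end{theorem}

\begin{proof}
The last inequality is the classical upper bound, and the middle one holds by definition. For the first, we show that whenever $n\to\infty$ and $\ell/\sqrt n\to\infty$, the regret against $D(n,\ell)$ satisfies
\begin{equation}\label{eq:asymp}
R\ge(1-o(1))\sqrt{vn\ln k}\qquad\text{uniformly over }\algdec.
\end{equation}
We may assume $R\le\sqrt{vn\ln k}$. Then $R/n$ and $R/\ell$ tend to $0$ uniformly, so Claim~\ref{clm:main} applies. Taking logarithms,
\[
R^2\ge(vn-2R)\ln\big(k(1-R/\ell)\big)=(1-o(1))\,vn\ln k.
\]
This proves~\eqref{eq:asymp}. For $D_{lsdet}$ we have $n\sim T/2$ and $\ell\sim T^{3/4}$, and the theorem follows.
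\end{proof}

\subsection{Constant rate and an odd number of experts}

An odd number of tied experts cannot be split into two sets of equal weight. Along the straight line, however, the leader's weight passes through one half, and we can place the loops there. The resulting adversary depends on $\eta$, which the definition of $R_{T,k}(\algsingle)$ allows.

\begin{theorem}\label{thm:odd}
For every $k\ge2$, $\;R_{T,k}(\algsingle)=(1-o(1))\sqrt{(T\ln k)/2}$.
\end{theorem}

\begin{proof}
Only the lower bound is needed. Fix $\eta$, let $u=e^\eta-1$, and take $n,\ell$ from~\eqref{eq:lsdet}. Define $p_d$ and $S$ as in Claim~\ref{clm:main}. If $p_d\le1/2$ for all $d<\ell$, then $D_{lsdet}$ already inflicts regret at least $\ell/2=\omega(\sqrt T)$.

Otherwise, since $p_0\le 1/2$, some $d\le\ell-2$ has $p_d\le1/2<p_{d+1}$. Play the $\ell$ straight-line steps, pausing at lead $d$ for $n$ loops with team $\{1\}$. Each loop restores the lead and costs $r=p_{d+1}-p_d$, so the regret is $L+S$ with $L=nr$. By~\eqref{eq:odds},
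\[
4r=4u\,p_d(1-p_{d+1})=u\big[1-2r+(1-2p_d)(2p_{d+1}-1)\big]\ge u(1-2r).
\]
Thus~\eqref{eq:loop} holds with $v$ replaced by $1$. As the rate is constant, the pause does not affect~\eqref{eq:straight}. These two inequalities give~\eqref{eq:main} and~\eqref{eq:asymp} as before, with $v$ replaced by $1$.
\end{proof}

\subsection{General variations of MWA}

Against $\algrand$, Gravin, Peres and Sivan start the straight line at a random time and group the regret by time step. A uniform starting time gives them the factor $2/3$, and a mixture gives $0.68$. They suggest that a nonuniform time should do better. We carry out this suggestion using their grouping. Since~\eqref{eq:asymp} is uniform in the rate, it can be averaged directly over any $F_t$. The result is of interest for small $k$; for large $k$ the general lower bound of~\cite{CFHHSW97} is stronger.

\begin{theorem}\label{thm:rand}
For $\alg=\algarb,\algrand$ and every $k\ge2$,
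\[
R_{T,k}(\alg)\ge\Big(\frac1{\sqrt2}-o(1)\Big)\sqrt{\frac{vT\ln k}{2}}.
\]
\end{theorem}

\begin{proof}
It suffices to treat $\algrand$. Take $n,\ell$ from~\eqref{eq:lsdet}. Draw a fair bit $c$ and, independently, $J\in\{0,\dots,n-1\}$ with $\Pr[J\ge j]=\sqrt{1-j/n}$, so that
\[
\Pr[J=j]=\frac{1/n}{\sqrt{1-j/n}+\sqrt{1-(j+1)/n}}.
\]
The adversary gives zero gains for $c$ steps, plays $D(J,\ell)$, and gives zero gains thereafter.

Let $r(\eta)\ge0$ be the cost of a loop whose second step has rate $\eta$, and charge this cost to that step. Let $q_d(\eta)\ge0$ be the cost of a straight-line step with lead $d$ and rate $\eta$, and charge it to that step. The regret is the sum of all charges.

Fix $0<\varepsilon<1/2$, and put $w_t=1/\big(2\sqrt{T(T-t)}\big)$. Uniformly over $\varepsilon T\le t\le(1-\varepsilon)T$ and $0\le d<\ell$,
\begin{align*}
\Pr[\text{step $t$ ends a loop}]
&=\tfrac12\Pr\big[J\ge\lfloor t/2\rfloor\big]=(1+o(1))\,(T-t)\,w_t,\\
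\Pr[\text{step $t$ is straight, with lead $d$}]
&=\tfrac12\Pr\big[J=\lfloor(t-d-1)/2\rfloor\big]=(1+o(1))\,w_t.
\end{align*}
The expected charge to such a step is therefore
\[
(1+o(1))\,w_t\;\mathbf{E}_{\eta\sim F_t}\Big[(T-t)\,r(\eta)+\sum_{d<\ell}q_d(\eta)\Big].
\]
The bracket is exactly the regret of the constant rate $\eta$ against $D(T-t,\ell)$, in a game of length $2(T-t)+\ell$. By~\eqref{eq:asymp} it is at least $(1-o(1))\sqrt{v(T-t)\ln k}$, uniformly in $\eta$ and $t$. Each of these steps thus has expected charge at least $(\frac12-o(1))\sqrt{(v\ln k)/T}$. All other charges are nonnegative, so the regret is at least $(\frac12-\varepsilon-o(1))\sqrt{vT\ln k}$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\appendix
\section{The classical upper bound}\label{app:upper}

We recall the argument of~\cite[Theorem~2.2]{CL06}. Hoeffding's lemma~\cite[Lemma~A.1]{CL06} states that $\ln\mathbf{E}\,e^{\eta X}\le\eta\,\mathbf{E}X+\eta^2/8$ for every random variable $X\in[0,1]$ and every real $\eta$. For a constant rate $\eta>0$, let $W_t=\sum_ie^{\eta G_{it}}$. Then $W_0=k$ and $W_t/W_{t-1}=\sum_ip_{it}e^{\eta g_{it}}$, so
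\[
\eta\max_iG_{iT}\le\ln W_T\le\ln k+\eta\sum_{t=1}^T\sum_{i=1}^kp_{it}g_{it}+\frac{\eta^2T}{8}.
\]
The regret is thus at most $(\ln k)/\eta+\eta T/8$, which equals $\sqrt{(T\ln k)/2}$ at $\eta=\sqrt{(8\ln k)/T}$. This holds for every sequence of gains, and hence also against randomized and adaptive adversaries.

\end{document}
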